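# Invasion of cooperation in nonlinear public goods games on scale-free hypergraphs at any selection strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations have long indicated that scale-free populations favor cooperation. Here we prove such an effect for nonlinear public goods games with accumulated payoffs and Fermi imitation, on sparse supercritical random hypergraphs with heavy-tailed hyperdegrees. Let $r_{\rm H}$ be the benefit-to-cost ratio at which a lone cooperating hub breaks even. At every fixed selection strength, and for all ratios above a value strictly smaller than $r_{\rm H}$, a single cooperator invades with probability bounded away from zero. Cooperation then keeps a positive density for a time exponential in the population size. This covers games in which defection is strictly dominant. For mixed two- and three-player games with power-law hyperdegrees and minimum degree $d$, an extinction bound locates the invasion threshold to within $O(1/d)$. It lies just below the well-mixed value when the two hyperdegrees are proportional, and just below $2$ when they are independent or anticorrelated. For large $d$, positive inter-order correlation therefore hinders invasion. On regular hypergraphs with discounting and small selection strength, invasion fails at and below the well-mixed value. Finally, we give an explicit condition on the game and the initial seed under which cooperation decays more slowly than any power of time.

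## I. Introduction

A population can benefit from cooperation even when each member gains by withholding it. Evolutionary game theory asks when imitation of successful individuals resolves this conflict, and the answer depends on who interacts with whom. A well-known numerical finding is that scale-free networks sustain cooperation where homogeneous networks do not [1,2]. The accepted explanation is that a cooperating hub is copied by its neighbors, profits from them, and becomes hard to displace [3,4].

Hypergraphs extend this setting to groups [5,6], whose benefits may be synergistic or discounted [7]. Llabrés, Sadekar, Malizia and Battiston [8] studied populations in which games of different orders coexist. They solved the well-mixed model and simulated structured populations. Regular hypergraphs stayed close to the well-mixed prediction, while scale-free hypergraphs promoted cooperation. The effect depended on the initial seed and on the correlation between hyperdegrees of different orders. Such correlations also matter in contagion and ordering dynamics [9,10].

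Analytical results cover other regimes. Conditions for cooperation on graphs and hypergraphs are mostly obtained to first order in the selection strength [11–15], and a diffusion approximation treats scale-free networks under weak selection [16]. With accumulated payoffs, however, no fixed selection strength is weak for the hubs of a large population. Beyond weak selection, cooperation has been shown to succeed on specially constructed networks [17,18]. To our knowledge, invasion under the Fermi rule at fixed selection strength has not been proved on random scale-free networks, even for pairwise games.

In this work we prove it for the stochastic dynamics of Ref. [8], with no mean-field or pair approximation. The closest mathematical precedent is the survival of the contact process on heavy-tailed random graphs [19–21]. From it we take the idea of long-lived stars linked by an embedded expander, as developed by Bhamidi, Nam, Nguyen and Sly [21]. Those proofs use monotonicity, which fails here: a defecting hub becomes harder to convert as more of its neighbors cooperate.

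Section II defines the model. Section III gives the invasion and extinction theorems and their consequence for inter-order correlations. Section IV treats regular hypergraphs and the initial seed, and Sec. V discusses what remains open. The proofs are in the Appendices.

## II. The model: Public goods games on random hypergraphs

There are $N$ players with strategies $s_i=1$ (cooperation) or $s_i=0$ (defection). Hyperedge sizes $\ell\ge2$ range over a finite set with maximum $\bar\ell$. The *type* of node $i$ is its vector of hyperdegrees $\mathbf k_i=(k_{i,\ell})_\ell$, and its *degree* is $|\mathbf k_i|=\sum_\ell k_{i,\ell}\ge1$.

We set the cost to one and write $r>0$ for the benefit-to-cost ratio. If hyperedge $e$ contains $n_e$ cooperators, the payoffs are

$$
\pi_i=\sum_{e\ni i}\Big(\frac{r}{|e|}B_{|e|}(n_e)-s_i\Big),\qquad B_\ell(n)=\sum_{j=0}^{n-1}\delta_\ell^{\,j},\tag{1}
$$

with arbitrary nonlinearities $\delta_\ell>0$.

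Each player has a Poisson clock of rate one. When the clock of $i$ rings, $i$ picks one of its hyperedges uniformly, and a uniform other member $j$ of it as model. It also draws $U$ uniformly in $[0,1]$, and copies $j$ if

$$
U\le F(\pi_j-\pi_i),\qquad F(x)=\frac1{1+e^{-wx}}.\tag{2}
$$

This is the update rule of Ref. [8] in continuous time. The selection strength $w>0$ does not depend on $N$. We write $\rho(t)$ for the fraction of cooperators.

We draw the hypergraph from the configuration model. Node $i$ receives $k_{i,\ell}$ stubs of order $\ell$. The $\ell$-stubs, whose number is assumed divisible by $\ell$, are partitioned uniformly into groups of $\ell$. Repeated memberships count with multiplicity. As $N\to\infty$, the empirical distribution of types converges to a law $P$, and its means converge to the means $\langle k_\ell\rangle\in(0,\infty)$ of $P$. "With high probability" (w.h.p.) refers to this limit.

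A cooperator of type $\mathbf k$ surrounded by defectors earns

$$
u(\mathbf k,r)=|\mathbf k|\Big(\frac r{r(\mathbf k)}-1\Big),\qquad r(\mathbf k)=\frac{|\mathbf k|}{\sum_\ell k_\ell/\ell}.\tag{3}
$$

For two- and three-player games with a fraction $\theta$ of triplets, the break-even ratio $r(\mathbf k)$ equals $r_{0\rm c}(\theta)=6/(3-\theta)$. This is the ratio at which full defection loses stability in the well-mixed model [8].

With $\Lambda=1+r\max_\ell B_\ell(\ell)/\ell$, every configuration satisfies

$$
\pi_i\le\Lambda|\mathbf k_i|,\qquad \pi_i\ge0\ \text{ if } s_i=0,\qquad \pi_i\ge u(\mathbf k_i,r)\ge-|\mathbf k_i|\ \text{ if } s_i=1.\tag{4}
$$

## III. Invasion on scale-free hypergraphs

### A. Invasion and persistence

We say that $P$ *has hubs with break-even ratio* $r_{\rm H}$ if two conditions hold. First, some order $\ell_0$ is supercritical, in the sense that $\langle k_{\ell_0}(k_{\ell_0}-1)\rangle>\langle k_{\ell_0}\rangle$. The left side may be infinite. Second, there are $a>0$ and a sequence of *hub types* $\mathbf k$, with degrees $K=|\mathbf k|\to\infty$, along which

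$$
P(\mathbf k)=e^{-o(K)},\qquad k_{\ell_0}\ge aK,\qquad r(\mathbf k)=r_{\rm H}+O(1/K).\tag{5}
$$

The first requirement in Eq. (5) allows power laws with any exponent $\gamma>2$.

**Theorem 1.** *Suppose $P$ has hubs with break-even ratio $r_{\rm H}$, and fix any $w>0$ and $\delta_\ell>0$. There is $\varepsilon>0$ such that, for every $r>r_{\rm H}-\varepsilon$, there are $c,C>0$ for which the hypergraph w.h.p. has the following property. From a single cooperator at a uniformly chosen node,*

$$
\Pr\big[\rho(t)\ge c\ \text{ for all } C\log N\le t\le e^{cN}\big]\ge c.\tag{6}
$$

*If instead players initially cooperate independently with any fixed positive probability, the probability in Eq. (6) tends to one.*

Under neutral imitation, a uniformly placed cooperator reaches a positive density with probability only $O(1/N)$.

The margin $\varepsilon$ takes the result into the strict social dilemma. Suppose all $\delta_\ell\le1$ and all nodes have $r(\mathbf k_i)=r_{\rm H}$. For $r<r_{\rm H}$, switching to cooperation changes a player's payoff by at most $u(\mathbf k_i,r)<0$, whatever the others do. (We disregard the $o(N)$ players who occupy two places in one hyperedge.) Cooperation nevertheless invades.

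For example, the linear two-player game with $r<2$ is a prisoner's dilemma with benefit $r/2$ and net cost $1-r/2$. Theorem 1 says that a finite ratio of these quantities suffices for invasion at each selection strength.

The proof, in Appendix A, compares two time scales. A cooperating hub of degree $K$ with no large neighbor keeps its strategy for a time $e^{cK}$. Such hubs lie at distance $o(K)$ from one another, so cooperation passes between their neighborhoods in a time $e^{o(K)}$.

The obstacle is that a defecting hub with many cooperating neighbors also keeps its strategy for an exponentially long time. However, strategies change one at a time, so the first cooperator to enter a hub's neighborhood is alone there. At that instant the hub earns little and can be converted with probability $e^{-o(K)}$. We show that these opportunities suffice.

### B. Extinction

The *volume* $V$ of a set of nodes is the sum of their degrees. Put

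$$
\tau=\tanh(w/4),\qquad \bar\Lambda=1+\bar\ell\max_\ell B_\ell(\ell)/\ell,\qquad A=48\,\bar\ell\,\bar\Lambda/\tau .
$$

The constant $A$ does not depend on $P$.

**Theorem 2.** *Suppose every node has $|\mathbf k_i|\ge d$ and $r(\mathbf k_i)\ge r_{\min}$, and let $0<r\le r_{\min}-A/d$. There is $\eta>0$ such that w.h.p. the following holds for every initial set of cooperators, of volume $V_0$. For $v\le\eta N$, the volume of cooperators ever exceeds $v$ with probability at most $V_0/v$. Moreover,*

$$
\Pr[\rho(t)>0]\le \frac{V_0}{\eta N}+V_0e^{-\tau t/4}.\tag{7}
$$

Thus a seed of volume $o(N)$ disappears w.h.p. in time $O(\log N)$, even if it is placed on the largest hubs. The proof is in Appendix B.

### C. Role of inter-order hyperdegree correlations

Consider two- and three-player games with $k_2=a_2X$ and $k_3=a_3X'$. Here $a_2\ge2$ and $a_3\ge1$ are integers, and $X,X'$ both have law proportional to $x^{-\gamma}$ on the positive integers, with $\gamma>2$. Take all node types in the support of $P$. Every degree is then at least $d=a_2+a_3$, and $\theta=a_3/d$. We keep both marginals fixed and vary only their coupling.

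- **Maximal correlation ($X'=X$).** Every node has $r(\mathbf k)=r_{0\rm c}(\theta)$, so $r_{\rm H}=r_{\min}=r_{0\rm c}(\theta)$.
- **Independence or maximal anticorrelation.** The types $(a_2x,a_3)$, $x\to\infty$, satisfy Eq. (5) with $r_{\rm H}=2$. We may also take $r_{\min}=2$.

**Corollary.** *For these hypergraphs, and any $w>0$ and $\delta_2,\delta_3>0$, a single cooperator invades for $r>r_{\rm H}-\varepsilon$ and fails to invade for $r\le r_{\rm H}-A/d$. Here $\varepsilon>0$ depends on all the parameters, $A$ is independent of $d$, and*

$$
r_{\rm H}=\begin{cases}6/(3-\theta)&\text{for maximal correlation},\\[2pt] 2&\text{for independence or maximal anticorrelation}.\end{cases}\tag{8}
$$

For large $d$, the invasion threshold is therefore set by the mixture of games that the hubs play. At fixed $\theta$, take $2\le r\le r_{0\rm c}(\theta)-A/d$. Cooperation then invades the independent and anticorrelated hypergraphs, but not the correlated one with the same marginals.

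Reference [8] found that positive correlation lowers the ratio needed for a seed of hubs to reach a density above $0.8$. That is a different threshold. The Corollary shows that, for large $d$, correlation moves the invasion threshold in the opposite direction.

## IV. Role of heterogeneity and of the initial seed

### A. Regular hypergraphs

Reference [8] attributed the agreement between regular hypergraphs and well-mixed populations to the update rule. For linear games this reflects a known cancellation between assortment and local competition [22,23]. Appendix C gives a form of the cancellation for nonlinear games, with the following consequence.

**Theorem 3.** *Let all $\delta_\ell<1$. Consider any hypergraph in which every node has type $\mathbf k$ and no hyperedge repeats a node. There are $w_0,c>0$, depending only on $\mathbf k$ and the $\delta_\ell$, such that for $0<w\le w_0$ and $0<r\le r(\mathbf k)$, a single cooperator ever gives rise to $m$ simultaneous cooperators with probability at most $e^{-cw(m-2)}$.*

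Fix such a game and such a $w$, and take $r$ slightly below $r_{0\rm c}(\theta)$. Cooperation cannot invade any regular hypergraph of type $\mathbf k$ with triplet fraction $\theta$. It does invade the scale-free hypergraphs of Sec. III C with the same $\theta$, including the correlated one.

### B. Extensive seeds

A hub that starts with enough cooperating neighbors can persist under an explicit condition. Let each node of type $\mathbf k$ initially cooperate independently with probability $\varphi(\mathbf k)$, and define

$$
\hat\rho_\ell=\frac{\langle k_\ell\,\varphi(\mathbf k)\rangle}{\langle k_\ell\rangle},\qquad q_\ell=\frac{\langle k_\ell/|\mathbf k|\rangle}{(\ell-1)\langle k_\ell\rangle},\qquad p_\ell=\min(\hat\rho_\ell,q_\ell).
$$

Here $\hat\rho_\ell$ is the initial fraction of cooperating $\ell$-stubs. The number $q_\ell$ is the probability that a neighbor in an $\ell$-hyperedge selects the hub as its model.

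**Theorem 4.** *Suppose there is a sequence of types with degrees $K\to\infty$ and bounded ratios of consecutive degrees, along which $P(\mathbf k)=e^{-o(K)}$, $\mathbf k/K\to\mathbf x$, and $\varphi(\mathbf k)$ is bounded away from zero. If*

$$
r\sum_\ell\frac{x_\ell}{\ell}\,\mathbb E\,B_\ell\big(1+\mathrm{Bin}(\ell-1,p_\ell)\big)>1,\tag{9}
$$

*then, for every $w>0$, $\liminf_{N\to\infty}\mathbb E\rho(t)\ge t^{-o(1)}$ as $t\to\infty$.*

The expectation includes the hypergraph and the seed. The proof is in Appendix D.

The seed enters Eq. (9) through the fraction of stubs it occupies, so the condition favors placement on hubs. When $\hat\rho_\ell\ge q_\ell$, a linear game of a single order requires only $r>\ell\langle k\rangle/(\langle k\rangle+1)$. For pairs, this says that benefit divided by net cost exceeds $\langle k\rangle$. That is the inequality found by Ohtsuki *et al.* [11] for death–birth updating under weak selection.

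For a mixed example, take the parameters of Ref. [8], namely $\langle k_2\rangle=6$, $\langle k_3\rangle=2$, $\delta_2=0.5$ and $\delta_3=1.5$. With proportional hyperdegrees and $\hat\rho_\ell\ge q_\ell$, Eq. (9) holds for $r\ge2.01$, whereas $r_{0\rm c}\approx2.18$.

## V. Discussion

We have shown that heavy-tailed hyperdegrees allow cooperation to invade a strict social dilemma at any fixed selection strength. In the mixed-order populations of Sec. III C, the invasion threshold equals the break-even ratio of the hubs up to $O(1/d)$. The nonlinearities and the selection strength affect only this correction, while the inter-order correlation changes the leading term.

The results are asymptotic. The margin $\varepsilon$ and the density $c$ given by the proof of Theorem 1 are very small. The constant $A$ is too large for Theorem 2 to apply at the mean degrees simulated in Ref. [8]. We have not shown that invasion is monotone in $r$ between the two bounds.

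Two questions remain open. One is whether the true margin below $r_{\rm H}$ is of order $1/d$, as Theorems 2 and 4 suggest. The other is to describe the high-density branches and the multistability observed in Ref. [8].

## Appendix A: Invasion and persistence

Choose $M$ such that

$$
\big\langle k_{\ell_0}(k_{\ell_0}-1)\mathbf 1\{|\mathbf k|\le M\}\big\rangle>\langle k_{\ell_0}\rangle,\tag{A1}
$$

and call a node *light* if its degree is at most $M$. Two nodes are neighbors if they share a hyperedge, and paths refer to this relation.

We work with one hub type $\mathbf k$ of large degree $K$, and always let $N\to\infty$ at fixed $K$. In parts 1 and 2, the positive constants $c,C$ do not depend on $K$ and may change from line to line.

### 1. An expander of sheltered hubs

Expose all hyperedges containing a node of type $\mathbf k$. Since $P$ has finite mean, $KP(\mathbf k)\to0$, so the exposed stubs are a fraction of the total that tends to zero with $K$.

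A *follower* is a light node with at least two $\ell_0$-stubs and exactly one exposed stub. A node of type $\mathbf k$ is a *sheltered hub* if:

- all other stubs in its hyperedges belong to nodes of degree at most $\sqrt K$;
- at least $\beta K$ of its $\ell_0$-hyperedges contain a follower.

The constant $\beta>0$ is fixed below. We select one follower in each such hyperedge. Different sheltered hubs have different followers.

**Lemma 1.** *For large $K$ there are $L=o(K)$ and $\nu=\nu(K)>0$ such that the following holds w.h.p. There are an integer $n_0\ge\nu N$ and a graph $\Gamma$ on at least $n_0$ sheltered hubs such that:*

*(a) adjacent hubs have followers joined by a path consisting of at most $L$ light nodes;*

*(b) every set $S$ of at most $n_0$ vertices has at least $D|S|$ neighbors outside $S$, where $D=\lfloor e^{K^{2/3}}/5\rfloor$.*

*Proof.* **Counting sheltered hubs.** In the configuration model, neighborhoods of bounded radius of one or two given nodes converge to independent branching trees. In these trees, the other members of an $\ell$-hyperedge have independent types with the size-biased law $k'_\ell P(\mathbf k')/\langle k_\ell\rangle$.

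Each of the at most $\bar\ell K$ neighbors of a hub has degree above $\sqrt K$ with probability $o(1)$. So the first sheltering condition has probability $e^{-o(K)}$. Given it, each $\ell_0$-hyperedge independently contains a follower with probability at least some constant $\beta_0>0$, by Eq. (A1) and $KP(\mathbf k)\to0$. With $\beta=a\beta_0/2$, the second condition then holds with probability tending to one. By Chebyshev's inequality and Eq. (5), the number $n$ of sheltered hubs is w.h.p. at least $e^{-o(K)}N$.

Put $n_0=\lceil ne^{-K^{2/3}}\rceil$ and condition on the exposed hyperedges. The remaining $\ell_0$-stubs are partitioned uniformly.

**Joining two sets.** Fix disjoint sets $S_1,S_2$ of $n_0$ sheltered hubs each. Taking one unexposed $\ell_0$-stub from each of $\lceil\beta K\rceil$ followers per hub gives each set $z=\lceil\beta K\rceil n_0$ stubs.

Place the stubs of $S_1$ in a queue and explore breadth first. At each step, remove the first stub and reveal its hyperedge. Remove any other revealed stubs from the queue. If the first newly revealed stub belongs to a light node not met before, either here or in the initial exposure, append that node's unrevealed $\ell_0$-stubs.

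Take $\eta>0$ small and $K$ large. During the first $\eta N$ steps, the nodes met and the stubs queued form an arbitrarily small fraction of the total. By Eq. (A1), the queue length $Q_t$ therefore has bounded increments with conditional mean at least $2b$, where $b>0$ does not depend on $K$. For a small constant $\kappa>0$, the process $e^{-\kappa(Q_t-bt)}$ is a supermartingale. Hence, except with probability $e^{-\kappa z/2}$,

$$
Q_t\ge z/2+bt\qquad\text{for all }t\le\eta N.\tag{A2}
$$

Let generation $g$ of the search end at step $t_g$. A step removes at most $\ell_0$ stubs, so Eq. (A2) gives $t_{g+1}-t_g\ge(z/2+bt_g)/\ell_0$. The first $\eta N$ steps thus span at most $C\log(N/n_0)+C=o(K)$ generations. Choose $L=o(K)$, depending only on $K$, to exceed this bound by at least two.

Until a stub of $S_2$ is revealed, each step reveals one with probability at least $cz/N$. So $S_1$ and $S_2$ fail to be joined as in (a) with probability at most

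$$
e^{-\kappa z/2}+(1-cz/N)^{\lfloor\eta N\rfloor}\le2e^{-cKn_0}.
$$

There are at most $\binom n{n_0}^2\le e^{2(K^{2/3}+1)n_0}$ pairs of sets. For large $K$, w.h.p. all of them are joined.

**Pruning.** This step is standard [24]. Connect two sheltered hubs whenever (a) holds, and let $\partial S$ denote the outer neighborhood of $S$. If $n_0\le|S|\le2n_0$, the previous step gives $|\partial S|\ge n-3n_0\ge D|S|$.

Let $R$ be a largest set with $|R|\le2n_0$ and $|\partial R|<D|R|$, or the empty set if there is none. Then $|R|<n_0$. If $S$ is nonempty, disjoint from $R$ and of size at most $n_0$, maximality gives

$$
D|R|+D|S|\le|\partial(R\cup S)|\le|\partial R|+|\partial S\setminus R|.
$$

Thus $|\partial S\setminus R|\ge D|S|$, and deleting $R$ yields $\Gamma$. ∎

### 2. One trial

From now on, "hub" means a vertex of $\Gamma$. A hub is *alive* if it or one of its neighbors in the hypergraph cooperates. It is *ripe* if it cooperates, or if exactly one of those neighbors does. Strategies change one at a time, and only by copying a neighbor. Therefore **a hub is ripe at the moment it becomes alive, and also just before it ceases to be alive.**

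Fix a path as in Lemma 1(a) for every edge of $\Gamma$. The *territory* of a hub $v$ consists of $v$, its neighbors in the hypergraph, and the paths for its $\Gamma$-edges.

**Lemma 2.** *Fix $C_u>0$ and suppose $u(\mathbf k,r)\ge-C_u$. For large $K$ there are $T=\lfloor e^{cK}\rfloor$ and $p=e^{-C\sqrt K}$ with the following property. If $v$ is ripe at a stopping time $\sigma$, there is an event of conditional probability at least $p$ on which:*

- *$v$ cooperates throughout $[\sigma+1,\sigma+T]$;*
- *each $\Gamma$-neighbor of $v$ is alive at some time in $(\sigma,\sigma+T]$.*

*The event depends only on the configuration at $\sigma$ and on the rings, with their random choices, in the territory of $v$ during $(\sigma,\sigma+T]$.*

*Proof.* Shift time so that $\sigma=0$.

**Conversion.** If $v$ cooperates, require that it does not ring in $(0,2]$.

Otherwise let $j$ be its only cooperating neighbor. At most $\sqrt K$ hyperedges of $v$ contain $j$, so $\pi_v\le\Lambda\sqrt K$, while $\pi_j\ge-\sqrt K$. Require that no neighbor of $v$ rings in $(0,1/K]$. Require also that $v$ rings exactly once in $(0,2]$, before time $1/K$, with model $j$ and $U\le F(-(\Lambda+1)\sqrt K)$.

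In both cases the requirements have probability at least

$$
e^{-\bar\ell-2}\,\frac{F(-(\Lambda+1)\sqrt K)}{\bar\ell K^2}\ge 2e^{-C\sqrt K},
$$

and they make $v$ cooperate throughout $[1,2]$.

**Holding.** Call a ring of a light node *sure toward* $i$ if its model is $i$ and $U\le f_0$, where $f_0=F(-(\Lambda+1)M-C_u)$. If $i$ is a cooperating light node or hub, Eq. (4) shows that the ringing node cooperates afterwards.

Consider two consecutive unit intervals and a prescribed neighbor. With probability at least $\lambda=e^{-2}f_0/(M\bar\ell)$, a light node rings exactly once in these intervals, in the first of them, and the ring is sure toward that neighbor.

For $h=2,\dots,T-1$, call a follower of $v$ *charged at $h$* if this event occurs in $(h-1,h+1]$ with prescribed neighbor $v$. By Chernoff's bound, at least $\lambda\beta K/2$ followers are charged at $h$, except with probability $e^{-\lambda\beta K/8}$.

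If $v$ cooperated throughout $[h-1,h]$, the charged followers cooperate throughout $[h,h+1]$. They lie in distinct hyperedges of $v$. So during this interval, as long as $v$ cooperates,

$$
\pi_v\ge-C_u+\frac{r\delta_{\ell_0}}{\ell_0}\,\frac{\lambda\beta K}2 .
$$

Its neighbors earn at most $\Lambda\sqrt K$. Hence $v$ can defect only at a ring with $U\le e^{-c'K}$, for some constant $c'>0$. By induction on $h$, the hub cooperates until time $T$ unless it has such a ring or too few charged followers. These exceptions have probability at most $T(e^{-\lambda\beta K/8}+e^{-c'K})$. This tends to zero if the constant in $T$ is small.

**Transmission.** Let $j_1,\dots,j_l$, with $l\le L$, be the path from a follower of $v$ to a follower of a $\Gamma$-neighbor, and put $j_0=v$. Divide $(2,T]$ into blocks of $L+1$ unit intervals.

In a given block, require for each $i$ that the only ring of $j_i$ in intervals $i$ and $i+1$ falls in interval $i$ and is sure toward $j_{i-1}$. This has probability at least $\lambda^L$. If $v$ cooperates during the block, it carries cooperation to $j_l$.

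Blocks are independent, and $v$ has at most $K(M\bar\ell)^L$ neighbors in $\Gamma$. The probability that some path has no such block is at most

$$
K(M\bar\ell)^L\exp\!\Big(-\frac{\lambda^LT}{2L+2}\Big),
$$

which tends to zero because $L=o(K)$.

The holding and transmission events concern rings of $v$ after time 2 and rings of other nodes after time 1. They are therefore independent of the conversion event. For large $K$ they jointly have probability at least $1/2$. ∎

### 3. Growth

Fix $K$ large enough for both lemmas and for $Dp\ge16$. This is possible because $K^{2/3}\gg\sqrt K$. From here on, constants may depend on $K$.

**Lemma 3.** *There are $c,C>0$ and an integer $m_*\ge cN$ with the following property. Start from any configuration in which exactly $m$ hubs are alive, where $1\le m\le m_*$. With probability at least $1-Ce^{-cm}$, at least $2m_*$ hubs are alive at some time not exceeding $C\log(2N/m)$.*

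*Proof.* Put

$$
x_1=\lfloor pn_0/8\rfloor,\qquad J=\lceil\log_2(16/p)\rceil,\qquad m_*=\Big\lfloor\frac{pn_0}{16(JT+2)}\Big\rfloor .
$$

Each hub starts one *trial*, at the first time it is ripe. The trial succeeds if the event of Lemma 2 occurs. Order the trials by starting time, breaking ties by label, and let $x(t)$ be the number started by time $t$.

**Enough trials start.** An initially alive hub that has not yet been ripe is a defector with cooperating neighbors. It converts at rate at least $g=F(-(\Lambda+1)K)/(\bar\ell K)$. The number of such hubs left at time $2/g$ is therefore stochastically at most $\mathrm{Bin}(m,e^{-2})$. So $x(2/g)\ge m/2$, except with probability $e^{-cm}$.

**Enough trials succeed.** Territories are connected sets of bounded diameter whose nodes have degree at most $K$. Each therefore meets a bounded number of others. Color the hubs with a bounded number $\chi$ of colors so that hubs of the same color have disjoint territories.

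Fix a color. Give each of its hubs an independent spare copy of the rings in its territory, and drive the territory by that copy from the start of the hub's trial. By disjointness and the strong Markov property, the law of the process is unchanged.

Condition on the original rings and on the spare copies of the first $i-1$ hubs of this color to start. These determine the first $i-1$ outcomes, the identity of the $i$th hub, and the configuration at its start. Its own spare copy is independent of them. So its trial succeeds with conditional probability at least $p$.

If $Y_i$ counts the successes among the first $i$ trials of this color, $e^{pi/2-Y_i}$ is thus a supermartingale. Hence $Y_i\ge pi/2-pm/(8\chi)$ for all $i$, except with probability $e^{-pm/(8\chi)}$. Summing over colors, except with probability $Ce^{-cm}$,

$$
\text{for every }x\ge m/2,\text{ at least }px/4\text{ of the first }x\text{ trials succeed},\tag{A3}
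$$

provided that many trials start. We now assume Eq. (A3) and $x(2/g)\ge m/2$.

**Doubling.** Suppose $x(t)\ge m/2$. By Eq. (A3) and Lemma 1(b), the successful hubs that started by time $t$ have at least

$$
D\min\big(px(t)/4,\,n_0\big)\ge\min\big(4x(t),\,2n_0\big)
$$

neighbors in $\Gamma$. Each of these has been alive by time $t+T$. At most $m$ of them were alive initially. The others were ripe when they first became alive, so their trials have started. Since $m\le\min(2x(t),n_0)$,

$$
x(t+T)\ge\min\big(2x(t),\,n_0\big).\tag{A4}
$$

Thus $x(t)$ reaches $n_0$ within time $C\log(2N/m)$.

**Simultaneous cooperation.** By Eq. (A4), trials $x_1+1,\dots,n_0$ all start in one interval of length $JT$. By Eq. (A3), at least $pn_0/4-x_1\ge pn_0/8$ of them succeed. A successful hub that starts at $\sigma$ cooperates at the integer time $\lceil\sigma\rceil+1$. These integers take at most $JT+2$ values, so at one of them at least $2m_*$ hubs cooperate. ∎

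### 4. Proof of Theorem 1

**Choice of $\varepsilon$.** By Eq. (5), there is $C_u$ with $u(\mathbf k,r_{\rm H})\ge1-C_u$ for all hub types. Since $r_{\rm H}\ge2$, the constants in Lemmas 1 and 2 can be chosen uniformly for $r\in[r_{\rm H}-1,r_{\rm H}]$. Choose $K$ for these constants and set $\varepsilon=1/K$.

For $r_{\rm H}-\varepsilon<r\le r_{\rm H}$, Eq. (3) gives $u(\mathbf k,r)\ge u(\mathbf k,r_{\rm H})-1/2\ge-C_u$, so the lemmas apply. For $r>r_{\rm H}$, every hub type has $u(\mathbf k,r)\ge-C_u$, and we let $K$ depend on $r$.

**Persistence.** A node can keep at most $\bar\ell\sqrt K$ hubs alive. So the number of alive hubs has bounded jumps, and $\rho\ge c$ whenever that number is at least $m_*/2$.

Suppose more than $m_*$ hubs are alive, and wait until at most $m_*$ are. At that time at least $m_*/2$ are alive. By Lemma 3, the number returns to $2m_*$ within a constant time $t_*$, except with probability $Ce^{-cN}$. Meanwhile, at least a fraction $e^{-t_*}/2$ of the cooperators do not ring, except with probability $e^{-cN}$. The density thus stays bounded below during the return.

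Each such episode requires at least one ring, and w.h.p. there are at most $2Ne^{c'N}$ rings before time $e^{c'N}$. For small $c'>0$, a union bound over episodes shows that w.h.p. $\rho\ge c$ until that time.

**Starting.** Choose a constant $m_0$ such that the failure bound in Lemma 3 is at most $1/2$ for $m\ge m_0$. The initial cooperator is a hub with probability at least $\nu$. By Lemma 1(b), this hub lies in a connected set of $m_0$ vertices of $\Gamma$.

These hubs and their connecting paths form a connected set of bounded size, with degrees at most $K$. Take a spanning tree rooted at the seed. In the first unit of time, require that the seed does not ring. Require also that every other node of the tree rings exactly once, after its parent, with its parent as model and $U\le F(-(\Lambda+1)K)$. This has probability bounded below and leaves at least $m_0$ hubs alive. Lemma 3 and persistence give Eq. (6).

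With independent initial strategies, a positive fraction of the hubs is w.h.p. alive at time zero. Lemma 3, if it is needed at all, then fails with probability tending to zero. ∎

## Appendix B: Extinction

Call a stub of a set $S$ *internal* if its hyperedge contains another stub of $S$. Let $I(S)$ be the number of internal stubs. We first show that, for some $\eta>0$, w.h.p.

$$
I(S)\le4V/d\qquad\text{for every set }S\text{ of volume }V\le\eta N.\tag{B1}
$$

Reveal the hyperedges meeting a fixed $S$, starting each from an unrevealed stub of $S$. This takes at most $\bar\ell V$ draws. Each draw hits $S$ with conditional probability at most $CV/N$, and $I(S)$ is at most twice the number of hits. So Eq. (B1) fails for $S$ with probability at most $2^{\bar\ell V}(CV/N)^{2V/d}$.

A set of volume $V$ has at most $V/d$ nodes, so there are at most $(eNd/V)^{V/d}$ such sets. The total failure probability is at most

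$$
\sum_{d\le V\le\eta N}(C'V/N)^{V/d},\qquad C'=2^{\bar\ell d}\,e\,d\,C^2 .
$$

For $C'\eta\le1/2$, this tends to zero by dominated convergence.

Next, let $W_{ij}$ be the sum of $1/(|e|-1)$ over pairs formed by a stub of $i$ and a stub of $j$ in a common hyperedge $e$. It is symmetric, and $j$ chooses $i$ as model at rate $W_{ij}/|\mathbf k_j|$. Let $S$ be the set of cooperators, $V$ its volume, and $\mathcal G$ the generator of the dynamics. Since defectors have nonnegative payoffs,

$$
\mathcal GV=\sum_{i\in S,\,j\notin S}W_{ij}\tanh\frac{w(\pi_i-\pi_j)}2\le\sum_{i\in S,\,j\notin S}W_{ij}\tanh\frac{w\pi_i}2 .\tag{B2}
$$

Put $\zeta=A/(d\bar\ell)=48\bar\Lambda/(\tau d)$. The assumption on $r$ gives $\zeta<1$ and $u(\mathbf k_i,r)\le-\zeta|\mathbf k_i|$. A cooperator with $I_i$ internal stubs therefore earns at most $-\zeta|\mathbf k_i|+\bar\Lambda I_i$. Call it *supported* if $I_i>\zeta|\mathbf k_i|/(2\bar\Lambda)$.

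An unsupported cooperator has $\pi_i\le-\zeta d/2\le-1/2$, and at least half of its stubs are not internal. It contributes at most $-\tau|\mathbf k_i|/2$ to Eq. (B2). A supported cooperator contributes at most $|\mathbf k_i|$.

If $V\le\eta N$, Eq. (B1) bounds the volume of supported cooperators by $(2\bar\Lambda/\zeta)(4V/d)=\tau V/6$. Hence

$$
\mathcal GV\le-\frac{\tau V}2+\frac32\cdot\frac{\tau V}6=-\frac{\tau V}4 .
$$

Both $V$ and $e^{\tau t/4}V$, stopped when $V$ first exceeds $\eta N$, are thus nonnegative supermartingales. The maximal inequality and Markov's inequality give the two statements of Theorem 2. ∎

## Appendix C: Regular hypergraphs

Let $S$ be the set of cooperators and write $k=|\mathbf k|$. Let $f_i$ be the probability that the model chosen by $i$ has the opposite strategy. By regularity and the symmetry of $W$,

$$
Z:=\sum_{i\in S}f_i=\sum_{j\notin S}f_j .
$$

Payoffs are bounded, so node $i$ flips at rate $f_i(1/2+O(w))$. Also,

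$$
\mathcal G|S|=\frac1k\sum_{i\in S,\,j\notin S}W_{ij}\tanh\frac{w(\pi_i-\pi_j)}2=\frac w2\Big(\sum_{i\in S}f_i\pi_i-\sum_{j\notin S}f_j\pi_j\Big)+O(w^3Z).
$$

All error terms are uniform in the hypergraph, the configuration and $0<r\le r(\mathbf k)$.

Define

$$
\Psi=\sum_e\frac r{|e|}\sum_{n=1}^{n_e}B_{|e|}(n)\ge0,\qquad g_j=\sum_{e\ni j}\Big(\frac r{|e|}\delta_{|e|}^{\,n_e}-1\Big).
$$

Here $g_j$ is what a defector $j$ would gain by switching to cooperation. When a cooperator $i$ flips, $\Psi$ decreases by $\pi_i+k$. When a defector $j$ flips, $\Psi$ increases by $\pi_j+g_j+k$. In the drift of $Y=|S|+w\Psi$, the terms containing $k$ cancel and so do the payoffs. This leaves

$$
\mathcal GY=\frac w2\sum_{j\notin S}f_j\,g_j+O(w^2Z).\tag{C1}
$$

For any nonlinearities, the leading term involves only a player's own gain from switching.

Now let all $\delta_\ell<1$. A defector with $f_j>0$ shares a hyperedge with a cooperator, so

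$$
g_j\le u(\mathbf k,r)-r\min_\ell\frac{1-\delta_\ell}\ell .
$$

The right side is linear in $r$ and negative at both $r=0$ and $r=r(\mathbf k)$. Hence $\mathcal GY\le-c_1wZ$ for small $w$ and a constant $c_1>0$.

For small $w$, the jumps of $Y$ are at most $2$ in size, and they occur at total rate at most $2Z$. Thus, for $0<\kappa\le1$,

$$
\mathcal Ge^{\kappa Y}\le e^{\kappa Y}(-c_1\kappa w+C\kappa^2)Z .
$$

This is nonpositive for $\kappa=cw$ with $c$ small. A single cooperator has $Y\le2$, and always $Y\ge|S|$. The maximal inequality proves Theorem 3. ∎

## Appendix D: Slow decay from extensive seeds

Choose $\eta>0$ such that Eq. (9) still holds with $p_\ell$ replaced by $\max(p_\ell-3\eta,0)$. Take a node $v$ whose type $\mathbf k$ belongs to the given sequence and has large degree $K$.

As $N\to\infty$, the other members of its hyperedges are distinct and have independent size-biased types. Condition on all of them having degree at most $\sqrt K$, and on $v$ cooperating initially. This event has probability $e^{-o(K)}$. Under the conditioning the neighbors remain independent, and their laws change by $o(1)$ in total variation.

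Call a neighbor *loyal* at time $t$ in either of two cases:

- it cooperated initially and has not rung;
- its last ring had model $v$ and $U\le1-\eta$.

Loyalty depends only on the neighbor's own type, initial strategy and rings, so it is independent across neighbors. Before conditioning, a neighbor in an $\ell$-hyperedge is loyal at time $t$ with probability

$$
e^{-t}\hat\rho_\ell+(1-e^{-t})(1-\eta)q_\ell\ge p_\ell-\eta .
$$

After conditioning, and for large $K$, it is loyal throughout $[t,t+\eta]$ with probability at least $p_\ell-3\eta$.

Consider the payoff that $v$ would earn as a cooperator if only the neighbors loyal throughout $[t,t+\eta]$ cooperated. It is a sum of $K$ independent bounded terms. By the choice of $\eta$, its mean is at least $2cK$ for some $c>0$. By Hoeffding's inequality it is at least $cK$, except with probability $e^{-c'K}$.

For small $c''>0$, a union bound shows that two events hold together with probability at least $1/2$. First, this payoff bound holds on all consecutive intervals of length $\eta$ up to time $e^{c''K}$. Second, $v$ has no ring with $U\le e^{-wcK/2}$ before that time.

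On these events, $v$ and all its loyal neighbors cooperate until time $e^{c''K}$. This is true initially, and we proceed by induction over rings. While it is true, $\pi_v\ge cK$, and every neighbor earns at most $\Lambda\sqrt K$. For large $K$, the node $v$ then rejects every defecting model. Also, every ring that makes a neighbor loyal results in that neighbor copying $v$.

Consequently,

$$
\liminf_{N\to\infty}\mathbb E\rho(t)\ge P(\mathbf k)\,e^{-o(K)}=e^{-o(K)}\qquad\text{for }t\le e^{c''K}.
$$

Given a large $t$, take the first degree in the sequence with $K\ge(\log t)/c''$. Consecutive ratios are bounded, so $K=O(\log t)$, and the lower bound is $t^{-o(1)}$. ∎
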